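# A Short Proof and a Correction of the LEGO Loss Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEGO algorithm of Jain, Kulis, Dhillon, and Grauman learns a Mahalanobis metric from a stream of distance constraints. Their main theorem bounds its total loss in terms of the loss of the best fixed metric. We replace its proof with a chain of three scalar inequalities. The statement also needs a correction: as printed it is false, and we give a counterexample with two constraints. The original argument tacitly requires the predicted distances to stay below a certain threshold. We prove the published inequality, with the published constants, for every such run. We also prove it for all runs if the predictions are truncated at that threshold, which changes none of the learned matrices. Truncating at the largest allowed target gives smaller constants.

## 1 Introduction

An online metric learner predicts the distance between two points, sees the desired distance, and then revises its metric. A basic question is how much it loses relative to a single metric chosen in hindsight. Jain et al. [5] study this question for LEGO, which minimizes a LogDet-regularized loss exactly at every step. They assume that squared lengths of the data are at most $R$, that targets lie in $[0,R]$, and that the optimal offline matrix satisfies $0\prec A^*\prec I$. Their Theorem 2.5 states that the online loss $L_A$ and the offline loss $L_{A^*}$ satisfy

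$$
L_A\le(1+\eta M^2)L_{A^*}+\Big(\frac1\eta+M^2\Big)D_{ld}(A^*,A_0),
\qquad M=\frac R2+\sqrt{\frac{R^2}4+\frac1\eta}. \tag{1.1}
$$

Here $\eta>0$ is the regularization parameter, $A_0$ is the initial matrix, and $D_{ld}$ is the LogDet divergence.

The proof in [5] solves a quadratic for the updated distance, bounds its root, and differentiates that root with respect to the target. It then maximizes one auxiliary function and differentiates a second one twice. We need none of these steps. The progress made by one update is a function of four numbers, and we bound it using Taylor's theorem for the logarithm, a tangent line to the loss, and the Cauchy–Schwarz inequality.

We do not prove (1.1) under the printed hypotheses alone, because they do not imply it. They bound the targets but allow arbitrarily large predictions, and Section 3 shows that no choice of constants repairs this. Our Theorem 2.3 gives the following.

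- Inequality (1.1) holds verbatim whenever the predictions are at most $M$. These are exactly the runs on which the concavity argument of [5] is valid.
- On every run, (1.1) holds for the loss of the predictions truncated at $M$.
- If the predictions are truncated at $R$, then $M$ can be replaced by the smaller number $R$.

### 1.1 Related Work

Bounding a loss by a telescoping sum of divergences is the method of Cesa-Bianchi, Long, and Warmuth [2] and Kivinen and Warmuth [6]. Davis et al. [4] apply it to metric learning with a linearized LogDet update, and Jain et al. [5] apply it to the exact update. We keep the outline of [5], including the expression for the progress of one step, and change how that expression is bounded.

The closest later work is that of Kulis and Bartlett [8], who analyze exact, or *implicit*, updates for general Bregman divergences, with metric learning as an application. As we recall it, their step lemma involves the ratio of the regularized objective after and before the update, which is then estimated separately for each divergence. We claim no priority over [5, 8] for bounds of this kind when predictions are bounded.

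Two further ideas in our proof are known. One is to compare the error *after* an implicit update with the competitor's error, as in Kivinen, Warmuth, and Hassibi [7]. The other is to retain the divergence between consecutive iterates, as in Chen and Teboulle [3] and Campolongo and Orabona [1]. The latter bound this divergence by assuming a strongly convex regularizer, and LogDet is not strongly convex on the positive definite cone. Our calculation needs only the curvature of the scalar logarithm between two numbers, and it uses no result from these papers. We are not aware of an earlier counterexample to (1.1).

## 2 Online Metric Learning

We first describe the update and check that it is well defined. We then prove the loss bound.

### 2.1 Formulation and Algorithm

Fix $\eta>0$ and a $d\times d$ matrix $A_0\succ0$. At step $t=0,\dots,T-1$, the learner receives points $\boldsymbol u_t,\boldsymbol v_t$ with difference $\boldsymbol z_t=\boldsymbol u_t-\boldsymbol v_t$, and predicts $\hat y_t=\boldsymbol z_t^TA_t\boldsymbol z_t$. It then sees a target $y_t\ge0$. With $\ell(x,y)=\frac12(x-y)^2$, the losses of the learner and of a fixed matrix $A^*$ are

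$$
L_A=\sum_t\ell(\hat y_t,y_t),\qquad L_{A^*}=\sum_t\ell(\boldsymbol z_t^TA^*\boldsymbol z_t,y_t).
$$

The LogDet divergence between positive definite matrices is

$$
D_{ld}(X,Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-d.
$$

It is nonnegative, being the sum of $\lambda-1-\log\lambda$ over the eigenvalues of $Y^{-1/2}XY^{-1/2}$. LEGO sets

$$
A_{t+1}=\operatorname*{argmin}_{A\succ0}\ D_{ld}(A,A_t)+\eta\,\ell(\boldsymbol z_t^TA\boldsymbol z_t,y_t). \tag{2.1}
$$

When discussing a single step, we write $\boldsymbol z=\boldsymbol z_t$, $y=y_t$, and $p=\hat y_t$. If $\boldsymbol z=0$, the matrix does not change. Otherwise $p>0$, and there is a unique $q>0$ with

$$
\frac1q-\frac1p=\eta(q-y), \tag{2.2}
$$

since the left side decreases from $+\infty$ and the right side increases to $+\infty$. Moreover $q\le\max(p,y)$, since otherwise the two sides would have opposite signs. The next lemma recovers the update of [5], where $q$ is called $\bar y$.

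**Lemma 2.1.** *If $A_t\succ0$ and $\boldsymbol z\ne0$, then (2.1) has a unique solution, and it satisfies*

$$
A_{t+1}^{-1}=A_t^{-1}+\eta(q-y)\boldsymbol z\boldsymbol z^T,\qquad
\boldsymbol z^TA_{t+1}\boldsymbol z=q,\qquad
\frac{\det A_t}{\det A_{t+1}}=\frac pq.
$$

*Proof.* Let $\boldsymbol w=A_t^{1/2}\boldsymbol z$, so that $\|\boldsymbol w\|^2=p$. By (2.2), the matrix $S=I+\eta(q-y)\boldsymbol w\boldsymbol w^T$ has eigenvalue $p/q$ on $\boldsymbol w$ and eigenvalue $1$ on $\boldsymbol w^\perp$. Hence $A_t^{1/2}S^{-1}A_t^{1/2}$ is positive definite and satisfies all three identities. By the first two, it is a zero of $A_t^{-1}-A^{-1}+\eta(\boldsymbol z^TA\boldsymbol z-y)\boldsymbol z\boldsymbol z^T$, which is the gradient of the strictly convex objective in (2.1). □

### 2.2 Analysis

Let $A^*$ be any positive definite matrix, and let $B>0$ be any upper bound on the targets. Write $\tilde y_t=\min(\hat y_t,B)$ for the truncated prediction. Truncation plays no part in the update.

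**Lemma 2.2.** *For every $t$,*

$$
\frac{\ell(\tilde y_t,y_t)}{B^2+1/\eta}-\eta\,\ell(\boldsymbol z_t^TA^*\boldsymbol z_t,y_t)
\le D_{ld}(A^*,A_t)-D_{ld}(A^*,A_{t+1}).
$$

*Proof.* If $\boldsymbol z=0$, the two losses are equal and the right side is zero, so the claim holds. Otherwise put $r=\boldsymbol z^TA^*\boldsymbol z$ and $m=\max(p,B)$. Both $p$ and $q$ lie in $(0,m]$, where $-\log$ has second derivative at least $1/m^2$. Taylor's theorem at $p$ and equation (2.2) give, respectively,

$$
\log\frac pq\ge\frac{p-q}p+\frac{(p-q)^2}{2m^2},
\qquad
\frac{p-q}p=\eta(q-y)q. \tag{2.3}
$$

Starting from Lemma 2.1, we obtain

$$
\begin{aligned}
D_{ld}(A^*,A_t)-D_{ld}(A^*,A_{t+1})
&=\log\frac pq-\eta(q-y)r\\
&\ge\frac{(p-q)^2}{2m^2}+\eta(q-y)(q-r)\\
&\ge\frac{(p-q)^2}{2m^2}+\frac\eta2(q-y)^2-\eta\,\ell(r,y)\\
&\ge\frac{(p-y)^2}{2(m^2+1/\eta)}-\eta\,\ell(r,y).
\end{aligned}
$$

The first inequality is (2.3). The second is the tangent line bound $\ell(r,y)\ge\frac12(q-y)^2+(q-y)(r-q)$. The third is Cauchy–Schwarz applied to $p-y=(p-q)+(q-y)$.

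If $p\le B$, this is the claim. If $p>B$, then $m=p$, and since $0\le y\le B$,

$$
\frac{(p-y)^2}{p^2+1/\eta}
=\frac{(1-y/p)^2}{1+1/(\eta p^2)}
\ge\frac{(1-y/B)^2}{1+1/(\eta B^2)}
=\frac{(B-y)^2}{B^2+1/\eta}. \qquad\square
$$

**Theorem 2.3.** *For every $\eta,B>0$, every $A_0,A^*\succ0$, and every sequence of constraints with targets in $[0,B]$, LEGO satisfies*

$$
\sum_t\ell\big(\min(\hat y_t,B),y_t\big)
\le(1+\eta B^2)L_{A^*}+\Big(\frac1\eta+B^2\Big)D_{ld}(A^*,A_0).
$$

*In particular, if the targets lie in $[0,R]$ and no prediction exceeds $M$, then (1.1) holds.*

*Proof.* Sum Lemma 2.2 over $t$, discard the term $-D_{ld}(A^*,A_T)\le0$, and multiply by $B^2+1/\eta$. For the last assertion take $B=M$, which is allowed because $M>R$. □

The theorem needs no bound on the data points or on $A^*$. The choices $B=M$ and $B=R$ give the statements in the introduction. Taking $B=\max(R,\max_t\hat y_t)$ gives a bound on the untruncated loss $L_A$ of every run, with constants that depend on the largest prediction.

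**Inequality constraints.** Jain et al. also treat the squared hinge loss, which we normalize as $\frac12\max(0,b_t(x-y_t))^2$ with $b_t=\pm1$. Here LEGO updates only when the constraint is violated. Lemma 2.2, and hence Theorem 2.3, holds for this loss too.

If $\hat y_t$ satisfies the constraint, then so does $\tilde y_t$, which lies between $\hat y_t$ and $y_t$. The left side of the lemma is then nonpositive and the right side is zero.

If the constraint is violated, (2.2) gives $p-y=(1+\eta pq)(q-y)$, so $q$ violates it as well. The hinge loss therefore has value $\frac12(q-y)^2$ and slope $q-y$ at $q$, and convexity gives the same tangent line bound. The rest of the chain is unchanged, and the hinge loss of $\tilde y_t$ is at most its squared loss.

## 3 Unbounded Predictions

In this section we locate the gap in the original argument and show that the statement has to be changed.

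### 3.1 Background: The Concavity Argument

The proof of Lemma 2.4 in [5] fixes $p$ and regards $q$ as a function of the target $y$. It reduces the lemma to $G(y_t)\le0$ for a function $G$ with $G(p)=G'(p)=0$. For the constants used in (1.1),

$$
G''(y)=\frac\eta{1+\eta M^2}-\frac\eta{1+\eta q(y)^2}.
$$

The argument needs $G$ to be concave on the whole interval between $y_t$ and $p$. However, the bound $q(y)\le M$ is established only for $y\le R$, and $p$ may exceed $R$. Since $q(p)=p$ and $q(y)\le\max(p,y)$, the required concavity holds exactly when $p\le M$.

### 3.2 A Counterexample

A short vector with a large target forces the learned matrix to grow. A long vector then produces a very large prediction.

**Theorem 3.1.** *Fix any $\eta,R,c_1,c_2>0$, and let $d=1$ and $A_0=1$. There is a sequence of constraints with $u_t^2,v_t^2,z_t^2\le R$ and $y_t\in[0,R]$, whose optimal offline solution satisfies $0<A^*<1$, such that*

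$$
L_A>c_1L_{A^*}+c_2D_{ld}(A^*,A_0).
$$

*For $R=1$ and $\eta=36$, two such constraints suffice to violate (1.1).*

*Proof.* Take $v_t=0$ throughout, and let $0<\epsilon<1/2$. Present the constraint $(z^2,y)=(\epsilon R,R)$ until the first time $n\ge1$ at which $\epsilon A_n\ge1/2$. By Lemma 2.1, these steps satisfy

$$
\frac1{A_{t+1}}=\frac1{A_t}-\eta R^2\epsilon\,(1-\epsilon A_{t+1}).
$$

Each step that ends with $\epsilon A_{t+1}<1/2$ lowers $1/A_t$ by more than $\eta R^2\epsilon/2$. Since $1/A_t$ starts at $1$ and stays positive, $n\le1+2/(\eta R^2\epsilon)$.

Next present $n$ copies of $(z^2,y)=(R,0)$. The first prediction is $RA_n\ge R/(2\epsilon)$, so

$$
L_A\ge\frac{R^2}{8\epsilon^2}.
$$

A fixed scalar $a$ has total loss $\frac12nR^2\big((\epsilon a-1)^2+a^2\big)$. This is minimized at $A^*=\epsilon/(1+\epsilon^2)\in(0,1)$, where

$$
L_{A^*}<\frac{nR^2}2,\qquad
D_{ld}(A^*,1)=A^*-1-\log A^*<\log\Big(\epsilon+\frac1\epsilon\Big).
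$$

Both quantities are $O(1/\epsilon)$, so the first claim follows for small $\epsilon$.

For the second claim, take $R=1$, $\eta=36$, and $\epsilon=1/20$. At the first step, $q=1/2$ solves (2.2), because $2-20=36(\frac12-1)$. Thus $n=1$, $A_1=10$, and $L_A\ge50$. On the other hand, $M=(3+\sqrt{10})/6$, so $1/\eta+M^2<1.1$. Also $L_{A^*}<1/2$ and $D_{ld}(A^*,1)<\log 20.05<3$. The right side of (1.1) is therefore

$$
\Big(\frac1\eta+M^2\Big)\big(\eta L_{A^*}+D_{ld}(A^*,1)\big)<1.1\,(18+3)<24. \qquad\square
$$

**Conclusions:** The analysis of LEGO reduces to one identity and three scalar inequalities. They give the published bound on every run covered by the original argument, and on all runs once the predictions are truncated. Without some control on the predictions, no bound of that form holds with constants depending only on $\eta$ and $R$.

## References

[1] N. Campolongo and F. Orabona. Temporal Variability in Implicit Online Learning. In *NeurIPS*, 2020. arXiv:2006.07503.

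[2] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-Case Quadratic Loss Bounds for Prediction Using Linear Functions and Gradient Descent. *IEEE Trans. Neural Networks*, 7(3):604–619, 1996.

[3] G. Chen and M. Teboulle. Convergence Analysis of a Proximal-Like Minimization Algorithm Using Bregman Functions. *SIAM J. Optim.*, 3(3):538–543, 1993.

[4] J. Davis, B. Kulis, P. Jain, S. Sra, and I. Dhillon. Information-Theoretic Metric Learning. In *ICML*, 2007.

[5] P. Jain, B. Kulis, I. S. Dhillon, and K. Grauman. Online Metric Learning and Fast Similarity Search. In *NIPS*, 2008. Statement numbers refer to the version with full proofs.

[6] J. Kivinen and M. K. Warmuth. Exponentiated Gradient Versus Gradient Descent for Linear Predictors. *Inf. Comput.*, 132(1):1–63, 1997.

[7] J. Kivinen, M. K. Warmuth, and B. Hassibi. The p-Norm Generalization of the LMS Algorithm for Adaptive Filtering. *IEEE Trans. Signal Processing*, 54(5):1782–1793, 2006.

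[8] B. Kulis and P. L. Bartlett. Implicit Online Learning. In *ICML*, 2010.
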